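# Wald-Kernel from Two Moments: Minimax Sequential Tests and the Price of a Scalar Score

Claude

*Autonomous unpublished manuscript*

**Abstract**—The scalable version of Teng and Ertin's Wald-Kernel algorithm replaces two exponential constraints by quadratic ones. It then sees only the mean and covariance of the features under each class, and it loses its error guarantee. We ask how fast a sequential test with guaranteed error can be when it is built from these moments, and how close the quadratically constrained (QC) score comes. Passing the score through Catoni's influence function restores the guarantee and keeps a fraction $\kappa=0.8042\ldots$ of its drift. For weak signals and small errors, the resulting test is minimax among all Wald tests when the covariances agree. For arbitrary covariances it is within the sharp factor $2/\kappa$ of every test that acts monotonically on one real score per sample. Scalar scores are themselves suboptimal: when the covariance ratio is at most $K$, their worst-case loss against unrestricted tests is a factor $(1/4+o(1))\log K$, over all dimensions and signal strengths.

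## 1 Introduction

A sequential test saves samples by stopping once the evidence suffices. With known densities, Wald's sequential probability ratio test (SPRT) [1] reduces each sample to one number and compares the running sum with two thresholds. Learned detectors usually keep this design and substitute a trained score for the log-likelihood ratio [2], [3].

Teng and Ertin [2] train the score to minimize the sampling cost, subject to two exponential constraints that control the errors. For large data sets they expand the exponentials to second order. The resulting program, Wald-Kernel QC, needs only two stored moments per class, and it is the version used in all their comparisons with other methods. They find it conservative in a synthetic experiment, but their theory does not cover it.

This paper asks what those stored moments can certify. We show that a fixed scalar link turns the QC approximation into a valid test, and that the test is optimal or nearly optimal among score-based detectors. We also show that reducing a sample to one score has an unbounded price, and we determine its leading constant. The main lower bound holds at every error level below $1/2$ and follows from comparing the score at two corners of a parallelogram.

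Section 2 sets up the problem and Section 3 constructs the test. Section 4 contains the optimality results. Section 5 discusses earlier work, Section 6 works out two examples, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Problem Statement

We observe i.i.d. feature vectors $X_1,X_2,\ldots\in\mathbb R^d$. In [2] their coordinates are kernel evaluations. Under hypothesis $\mathrm H_c$, $c\in\{0,1\}$, we know only the mean $\mu_c$ and the covariance $\Sigma_c$. These moments are treated as exact, and nothing is assumed about the range of the features.

**Assumption 1 (nondegenerate moments).** Both covariances are positive definite, and $\delta=\mu_1-\mu_0\neq0$. The number $K\ge1$ satisfies $K^{-1}\Sigma_0\preceq\Sigma_1\preceq K\Sigma_0$.

Let $\mathcal P_c$ be the set of laws with mean $\mu_c$ and covariance $\preceq\Sigma_c$. A test with stopping time $N$ has *level* $\alpha$ if its error probability is at most $\alpha$ under every law in $\mathcal P_0\cup\mathcal P_1$. Its *cost* is $\sup_{P\in\mathcal P_0\cup\mathcal P_1}\mathrm E_PN$. Throughout, $\alpha<1/2$ and $\ell=\log(1/\alpha)$.

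Requiring covariance exactly $\Sigma_c$ would change neither level nor cost. Indeed, any $P\in\mathcal P_c$ is the total variation limit of the laws
$$(1-s)P+s\,\mathcal N\big(\mu_c,\;s^{-1}[\Sigma_c-(1-s)\operatorname{Cov}P]\big),\qquad s\downarrow0,$$
which have covariance $\Sigma_c$. Both $\mathrm E\min(N,n)$ and the probability of an error by time $n$ are continuous in total variation.

We measure signal strength by
$$\Lambda=\min_{0\le t\le1}J(t),\qquad J(t)=\delta^{\mathsf T}\Sigma_t^{-1}\delta,\qquad \Sigma_t=(1-t)\Sigma_0+t\Sigma_1 .\tag{1}$$
Fix a minimizer $t_*$ and put $w=\Sigma_{t_*}^{-1}\delta$.

### 2.1 Wald Tests and Monotone Score Tests

**Definition 1 (Wald test).** Given a measurable score $g:\mathbb R^d\to\mathbb R$ and thresholds $a<0<b$, let $S_n=\sum_{i\le n}g(X_i)$. The test stops when $S_n\notin(a,b)$. It declares $\mathrm H_1$ if $S_n\ge b$, and $\mathrm H_0$ otherwise.

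**Definition 2 (monotone score test).** Such a test sees only $g(X_1),g(X_2),\ldots$ for some measurable score $g$. If it declares $\mathrm H_1$ by time $n$, it still does so when the first $n$ scores are increased. If it declares $\mathrm H_0$ by time $n$, it still does so when they are decreased.

The second class contains the first. It also allows time-varying boundaries, increasing recalibrations, and separate accumulators of increasing functions of the score for the two decisions. Some restriction of this kind is necessary, since one real number can encode a whole vector.

The infimal costs at level $\alpha$ over all tests, monotone score tests and Wald tests are denoted by
$$\mathrm C_{\rm all}(\alpha)\le \mathrm C_{\rm mon}(\alpha)\le \mathrm C_{\rm W}(\alpha).$$
Scores may be nonlinear and may depend on $\alpha$. All our upper bounds use the following standard fact.

**Lemma 1 (boundary crossing).** Suppose $g\le B$, $\mathrm E_Pe^{g}\le1$ and $\mathrm E_Qg\ge R>0$. For $b>0$, let $N_+=\inf\{n:S_n\ge b\}$. Then $P(N_+<\infty)\le e^{-b}$ and $\mathrm E_QN_+\le(b+B)/R$.

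*Proof.* The first claim is the maximal inequality for the nonnegative supermartingale $e^{S_n}$. For the second, Wald's equation gives $R\,\mathrm E_Q(N_+\wedge n)\le\mathrm E_QS_{N_+\wedge n}\le b+B$. ∎

## 3 Linked Wald-Kernel QC

The exact Wald-Kernel program imposes $\mathrm E_0e^{f}\le1$ and $\mathrm E_1e^{-f}\le1$. Write $m_0=-\mathrm E_0f$ and $m_1=\mathrm E_1f$ for the drifts. The QC program imposes instead
$$\mathrm E_0f^2\le2m_0,\qquad \mathrm E_1f^2\le2m_1 .\tag{2}$$

These constraints do not give exponentially small errors. For a nonconstant affine $f$, some law in $\mathcal P_0$ puts mass of order $b^{-2}$ on a point where $f=b$ (Lemma 2 below). Thus the first sample alone can cause a false alarm with that probability.

To repair this, let $q(z)=1+z+z^2/2$ and define
$$\psi(z)=\operatorname{sign}(z)\min\{\log q(|z|),\,3\},\qquad c_*=\max_{y>0}\frac{y-\log q(y)}{y^2},\qquad \kappa=1-2c_* .\tag{3}$$
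The link $\psi$ is a clipped form of Catoni's influence function [6]. The maximum is attained at $y_*\approx2.2000$, and $\kappa\approx0.80427$.

**Theorem 1.** *(i) Let $f$ be any score satisfying (2) under two laws, with $m_0,m_1>0$. Under these laws, the Wald test with score $\psi(f)$ has false alarm and miss probabilities $\mathrm P_{\rm F}\le e^{-b}$ and $\mathrm P_{\rm M}\le e^{a}$, and*
$$\mathrm E_0N\le\frac{|a|+3}{\kappa m_0},\qquad \mathrm E_1N\le\frac{b+3}{\kappa m_1}.$$

*(ii) Among affine scores satisfying (2), the largest value of $\min(m_0,m_1)$ is $2\Lambda/(4+\Lambda)$. It is attained by*
$$f_*(x)=\frac{4}{4+\Lambda}\,w^{\mathsf T}\Big(x-\frac{\mu_0+\mu_1}{2}\Big).\tag{4}$$
*The Wald test with score $\psi(f_*)$ and thresholds $\pm\ell$ has level $\alpha$, and its cost satisfies*
$$\mathrm C_{\rm QC}(\alpha)\le\frac{(4+\Lambda)(\ell+3)}{2\kappa\Lambda}.\tag{5}$$

The proof is in Appendix A. No zero-overshoot approximation is involved. Part (i) applies to any feasible point of the QC program with positive drifts, whatever weights or regularizer produced it.

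> **Algorithm 1: Training Phase**
> 1. From the stored moments, minimize the convex function $J$ in (1).
> 2. Return $f_*$ from (4).

> **Algorithm 2: Testing Phase**
> 1. Set $S=0$.
> 2. While $|S|<\ell$, observe $X$ and add $\psi(f_*(X))$ to $S$.
> 3. Declare $\mathrm H_1$ if $S>0$, and $\mathrm H_0$ otherwise.

## 4 Optimality and Complexity

### 4.1 Optimality

We first compare Algorithm 2 with every monotone score test.

**Theorem 2.** *If $K\Lambda<4$, then for every $\alpha<1/2$,*
$$\mathrm C_{\rm mon}(\alpha)\ge\frac{(1-\alpha)\log\frac{1-\alpha}{\alpha}}{\log\big(1+\frac{4\Lambda}{4-K\Lambda}\big)} .\tag{6}$$
*Consequently,*
$$\limsup_{\alpha\to0}\frac{\mathrm C_{\rm QC}(\alpha)}{\mathrm C_{\rm mon}(\alpha)}\le\frac2\kappa\cdot\frac{4+\Lambda}{4-K\Lambda}.$$

The proof is in Appendix B. Section 6.2 shows that $2/\kappa\approx2.487$ cannot be lowered.

The constant $\kappa$ might appear to be an artifact of the link. In fact every Wald test pays it when the covariances agree and the signal is weak.

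**Theorem 3.** *If $\Sigma_0=\Sigma_1$ and $\Lambda\le1/4$, then*
$$\frac{2(1-\sqrt\Lambda)}{\kappa\Lambda}\le\liminf_{\alpha\to0}\frac{\mathrm C_{\rm W}(\alpha)}{\ell}\le\limsup_{\alpha\to0}\frac{\mathrm C_{\rm QC}(\alpha)}{\ell}\le\frac{2(1+\Lambda/4)}{\kappa\Lambda}.$$

The proof is in Appendix C. To measure what scalar scores lose, we need the unrestricted optimum. Define
$$\chi(t)=\frac{J(t)}{1+t(1-t)J(t)},\qquad D_{10}=\int_0^1(1-t)\chi(t)\,dt,\qquad D_{01}=\int_0^1t\,\chi(t)\,dt .\tag{7}$$

**Theorem 4.** *As $\alpha\to0$,*
$$\mathrm C_{\rm all}(\alpha)=\frac{\ell}{\min(D_{01},D_{10})}+O(1).$$
*This is attained by a test that accumulates two quadratic scores.*

The proof is in Appendix D. It mainly assembles known ingredients, credited in Section 5.

Theorems 1 and 2 depend on the *minimum* of $J$, whereas Theorem 4 depends on *integrals* of $J$. These can be far apart. Define
$$\Pi_{\rm W}(K)=\sup\ \limsup_{\alpha\to0}\frac{\mathrm C_{\rm W}(\alpha)}{\mathrm C_{\rm all}(\alpha)},$$
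where the supremum runs over all dimensions and all moments satisfying Assumption 1 with the given $K$. Define $\Pi_{\rm mon}(K)$ likewise.

**Theorem 5.** *For every $K>1$,*
$$\Pi_{\rm W}(K)\ge\Pi_{\rm mon}(K)\ge\frac{K+1}{4(K-1)}\log K,$$
*and dimension two suffices for this bound. As $K\to\infty$, both quantities equal $(1/4+o(1))\log K$.*

The proof is in Appendix E. Hence no score, however it is trained, and no monotone stopping rule can guarantee a cost within a universal constant of the optimum.

### 4.2 Complexity

One simultaneous diagonalization of $\Sigma_0$ and $\Sigma_1$ costs $\mathcal O(d^3)$. Each evaluation of $J$ then costs $\mathcal O(d)$, as does each step of Algorithm 2. The test of Theorem 4 uses the same stored moments and takes $\mathcal O(d^2)$ operations per sample. Once the moments are stored, none of these costs depends on the training set size.

## 5 Comparison to Previous Works

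### 5.1 Learned Scores

The detectors compared in [2] accumulate scores obtained by boosting [3], by calibrating a support vector machine [4], or by variational divergence estimation [5]. All are Wald tests, so our lower bounds apply to them whenever their errors are required to hold over the moment classes. Boroumand and Guillén i Fàbregas [7] analyze the error exponents of an SPRT with a given mismatched score. Here the score itself is optimized.

### 5.2 Robust Sequential Approaches

The inequality $\psi\le\log q$ is Catoni's [6]. Wang and Ramdas [8] used the resulting supermartingales to build confidence sequences. The error bounds in Theorem 1 come from recognizing (2) as the condition that their argument needs. We know of no earlier appearance of $\kappa$ or of its optimality.

For contamination neighborhoods, Huber [9] obtains a robust SPRT from one clipped likelihood ratio. For convex classes on a finite alphabet, Modak, Bakshi, Dey and Prabhakaran [10] attain the optimal exponents with two likelihood ratios. Theorem 4 uses their two-statistic design. Theorems 2, 3 and 5 quantify what is lost without it. The loss occurs even though a single pair of laws minimizes both divergences (Appendix D).

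### 5.3 Moment-Based Approaches

The directions $\Sigma_t^{-1}\delta$ go back to Anderson and Bahadur [11]. The minimax probability machine [12] solves single-sample linear classification over the same moment classes.

In dimension one, Nishiyama and Sason [13] found the smallest Kullback–Leibler divergence compatible with given means and variances. Ram, Larsson, Ruf and Ramdas [14] treat a bounded-second-moment example in their duality theory for growth-optimal e-variables. In any dimension, Bach [15] gives the lower bounds (7) together with quadratic dual potentials, which we use in Appendix D. The extremal pair there is built by simultaneous diagonalization, as in Matsumoto's reverse test [16]. These results identify the available information. They do not address how much of it a scalar score can deliver under both hypotheses at once.

## 6 Worked Examples

Both examples are analytical.

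### 6.1 Equal Covariances

Here $J\equiv\Lambda$, so $D_{01}=D_{10}=\Lambda/2+O(\Lambda^2)$. By Theorems 3 and 4, as $\alpha\to0$ and then $\Lambda\to0$, the best Wald test needs $1/\kappa\approx1.243$ times as many samples as the best test.

### 6.2 Mirrored Covariances

Let $K>1$ and
$$\mu_1=(\epsilon,0),\quad \Sigma_1=\operatorname{diag}(1,1/K),\qquad \mu_0=(0,\epsilon),\quad \Sigma_0=\operatorname{diag}(1/K,1).$$
Then
$$J(t)=\frac{\epsilon^2}{t+(1-t)/K}+\frac{\epsilon^2}{1-t+t/K},\qquad t_*=\frac12,\qquad \Lambda=\frac{4K\epsilon^2}{K+1}.$$
By symmetry $D_{01}=D_{10}=\frac12\int_0^1\chi$. Therefore, as $\epsilon\to0$,
$$D_{01}=D_{10}\sim\frac{K\log K}{K-1}\,\epsilon^2=\Lambda\,\frac{K+1}{4(K-1)}\log K.\tag{8}$$

For any $\beta>0$ and all large $K$, Lemma 4 in Appendix E gives
$$\limsup_{\alpha\to0}\mathrm C_{\rm W}/\ell\le(1+8\beta)^2(1+\epsilon^2)/\Lambda .$$
Thus the leading constant in (6) is sharp.

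Algorithm 2 sees only $Z=w^{\mathsf T}X$. This projection has mean difference $\Lambda$ and variance bound $\Lambda$ under both classes. Every law of $Z$ with these moments is realized in $\mathcal P_c$ by $X=\mu_c+\Sigma_cw\,(Z-w^{\mathsf T}\mu_c)/\Lambda$. Theorem 3 in dimension one therefore gives $\liminf\mathrm C_{\rm QC}/\ell\ge2(1-\sqrt\Lambda)/(\kappa\Lambda)$ for $\Lambda\le1/4$. So the factor $2/\kappa$ in Theorem 2 is also sharp.

| Covariances | Best test | Best Wald test | Algorithm 2 |
|---|---|---|---|
| Equal | $2$ | $2/\kappa$ | $2/\kappa$ |
| Mirrored, $K\to\infty$ | $4/\log K$ | $1$ | $2/\kappa$ |

*Table 1. Leading cost in units of $\ell/\Lambda$, as $\alpha\to0$ and then $\Lambda\to0$. In the second row, $K\to\infty$ is taken last.*

## 7 Conclusion

After a fixed link, Wald-Kernel QC has guaranteed errors and is nearly the best scalar-score detector that its stored moments can certify at weak signal strength. Two scores can be faster by a factor of $(1/4+o(1))\log K$, and by no more.

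We have not determined the exact Wald cost for every pair of moments. We have also not studied moment estimation error, or the gain available from a known bound on the features.

## Appendix A: Proof of Theorem 1

**The constant.** Put $G(y)=y-\log q(y)$, so that $G'=y^2/(2q)$. The derivative of $G/y^2$ has the sign of $H=yG'-2G$. We have
$$H(0)=0,\qquad H'(y)=\frac{y^2(1-y^2/2)}{2q(y)^2},\qquad H(\infty)=-\infty .$$
Hence $H$ has a unique positive zero $y_*$, which maximizes $G/y^2$. Since $H(2)=2\log5-3.2>0$, we have $y_*>2$. Also $c_*\ge G(2)/4>1/12$, and $c_*=y_*/(4q(y_*))<1/10$.

**The link.** For all real $z$,
$$z-c_*z^2\le\psi(z)\le\log q(z).\tag{9}$$
For $z\ge0$, this follows from (3) and $z-c_*z^2\le1/(4c_*)<3$. For $z<0$, we have $\psi(z)=\max\{-\log q(-z),-3\}\ge z$. The upper bound then holds because $q(z)q(-z)=1+z^4/4\ge1$ and $q\ge1/2$.

**Part (i).** By (2) and (9),
$$\mathrm E_0e^{\psi(f)}\le\mathrm E_0q(f)\le1,\qquad \mathrm E_1\psi(f)\ge m_1-2c_*m_1=\kappa m_1 .$$
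Since $\psi$ is odd, also $\mathrm E_1e^{-\psi(f)}\le1$ and $-\mathrm E_0\psi(f)\ge\kappa m_0$. Apply Lemma 1 to $\pm\psi(f)$.

**Part (ii).** We have $w^{\mathsf T}\delta=w^{\mathsf T}\Sigma_{t_*}w=\Lambda$ and $J'(t_*)=w^{\mathsf T}(\Sigma_0-\Sigma_1)w$. First-order optimality of $t_*$ gives
$$w^{\mathsf T}\Sigma_cw\le\Lambda\quad(c=0,1),\qquad\text{with equality for both if }0<t_*<1.\tag{10}$$
Thus, under every law in either class, $f_*$ has drift $m=2\Lambda/(4+\Lambda)$ and
$$\mathrm Ef_*^2\le\frac{16(\Lambda+\Lambda^2/4)}{(4+\Lambda)^2}=2m .$$
Part (i) gives the level and (5).

Now let $f$ be any affine score with slope $u$ that satisfies (2) with $m_0,m_1>0$. Choose $c$ to maximize $u^{\mathsf T}\Sigma_cu$. By Cauchy–Schwarz and (2),
$$4m_0m_1\le(u^{\mathsf T}\delta)^2\le\Lambda\,u^{\mathsf T}\Sigma_{t_*}u\le\Lambda\,u^{\mathsf T}\Sigma_cu\le\Lambda m_c(2-m_c).$$
Hence $4m_{1-c}+\Lambda m_c\le2\Lambda$, and $\min(m_0,m_1)\le2\Lambda/(4+\Lambda)$. ∎

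## Appendix B: Proof of Theorem 2

Write $[x]$ for the point mass at $x$. We need two lemmas. The first is the construction behind the sharpness of Cantelli's inequality.

**Lemma 2 (completion).** Let $L>0$ and $0\le\eta<1$. Suppose a law $W$ has mean $\mu_c+v$, where $v^{\mathsf T}\Sigma_c^{-1}v\le L$, and covariance $\preceq\eta\Sigma_c$. Define $p$ by $1/p=1+L/(1-\eta)$. Then
$$pW+(1-p)\Big[\mu_c-\frac{p}{1-p}v\Big]\in\mathcal P_c .$$

*Proof.* The mixture has mean $\mu_c$ and covariance $p\operatorname{Cov}W+\frac{p}{1-p}vv^{\mathsf T}$. Now use $vv^{\mathsf T}\preceq L\Sigma_c$ and $p/(1-p)=(1-\eta)/L$. ∎

**Lemma 3 (imitation).** Consider a monotone score test of level $\alpha$, and let $0<p<1$. Suppose $Q\in\mathcal P_1$ and $pW+(1-p)W'\in\mathcal P_0$. If the score is stochastically at least as large under $W$ as under $Q$, then
$$\mathrm E_QN\ge\frac{(1-\alpha)\log\frac{1-\alpha}{\alpha}}{\log(1/p)} .$$
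The same holds with the classes exchanged and the order reversed.

*Proof.* We may assume $\mathrm E_QN<\infty$. Take i.i.d. pairs $(X_i,X_i')$ with marginals $Q,W$ and $g(X_i')\ge g(X_i)$. Toss independent coins with success probability $p$. Let $\tilde X_i=X_i'$ on success, and otherwise draw $\tilde X_i$ from $W'$.

Let $N$ be the stopping time on $(X_i)$, and let $A$ be the event that this run declares $\mathrm H_1$. Then $\Pr(A)\ge1-\alpha$. If $A$ occurs and the first $N$ coins succeed, monotonicity forces a false alarm on $(\tilde X_i)$. Jensen's inequality conditional on $A$ gives
$$\alpha\ge\mathrm E[p^N\mathbf 1_A]\ge(1-\alpha)\,p^{\mathrm E_QN/(1-\alpha)} .$$
Take logarithms. ∎

We now prove the theorem. Put $\eta=K\Lambda/4$ and $1/p=1+\Lambda/(1-\eta)$.

If $t_*=0$, then $\delta^{\mathsf T}\Sigma_0^{-1}\delta=\Lambda$, and both lemmas apply with $W=Q=[\mu_1]$. The case $t_*=1$ is symmetric.

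Otherwise write $t=t_*$ and $v_c=\Sigma_cw$. By (10),
$$\delta=(1-t)v_0+tv_1,\qquad v_c^{\mathsf T}\Sigma_c^{-1}v_c=\Lambda,\qquad t(1-t)v_cv_c^{\mathsf T}\preceq\tfrac{\Lambda}{4}\Sigma_c\preceq\eta\Sigma_{1-c}.$$
Consider the parallelogram with corners
$$x_{ij}=\mu_0+tv_1+iv_0-jv_1,\qquad i,j\in\{0,1\}.$$
Place one law on each side:

| Law | Mean | Covariance |
|---|---|---|
| $P=(1-t)[x_{00}]+t[x_{01}]$ | $\mu_0$ | $\preceq\eta\Sigma_0$ |
| $P'=(1-t)[x_{10}]+t[x_{11}]$ | $\mu_0+v_0$ | $\preceq\eta\Sigma_0$ |
| $Q=(1-t)[x_{10}]+t[x_{00}]$ | $\mu_1$ | $\preceq\eta\Sigma_1$ |
| $Q'=(1-t)[x_{11}]+t[x_{01}]$ | $\mu_1-v_1$ | $\preceq\eta\Sigma_1$ |

Then $P\in\mathcal P_0$ and $Q\in\mathcal P_1$. By Lemma 2, $P'$ is a mixture component of weight $p$ in a member of $\mathcal P_0$. The same holds for $Q'$ and $\mathcal P_1$.

If $g(x_{11})\ge g(x_{00})$, the score is stochastically at least as large under $P'$ as under $Q$. Otherwise it is stochastically no larger under $Q'$ than under $P$. In either case Lemma 3 gives (6). The ratio bound follows from (5) and $\log(1+x)\le x$. ∎

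## Appendix C: Proof of Theorem 3

The upper bound is (5). For the lower bound, put $\epsilon=\sqrt\Lambda\le1/2$. Identify $x\in\mathbb R$ with the point $(\mu_0+\mu_1)/2+x\delta/\epsilon$. Since $\delta\delta^{\mathsf T}\preceq\Lambda\Sigma_0$, a law on this line with variance at most one lies in $\mathcal P_0$ if its mean is $-\epsilon/2$, and in $\mathcal P_1$ if its mean is $\epsilon/2$.

Set
$$x_*=\frac{y_*(1-\epsilon)}{\epsilon},\qquad \rho=\frac{\epsilon^2}{y_*^2(1-\epsilon)},\qquad \gamma_\pm=\epsilon\Big(\frac12\pm\frac1{y_*}\Big).$$
Because $y_*>2$, we have $0<\gamma_\pm<\epsilon$ and $\rho<1/8$. Moreover, $\rho x_*=\epsilon/y_*$ and $\rho x_*^2=1-\epsilon$. Hence the following laws on $F=\{0,\pm1,\pm x_*\}$ have second moment at most one and belong to the indicated classes:
$$\begin{aligned}
P^1&=\tfrac{1-\epsilon/2}{2}[1]+\tfrac{1+\epsilon/2}{2}[-1]&&\in\mathcal P_0,\\
P^2&=\rho[x_*]+\gamma_+[-1]+(1-\rho-\gamma_+)[0]&&\in\mathcal P_0,\\
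Q^1&=\rho[x_*]+\gamma_-[1]+(1-\rho-\gamma_-)[0]&&\in\mathcal P_1 .
\end{aligned}$$

Suppose $R>0$ and that Wald tests $(g_k,a_k,b_k)$ have levels $\alpha_k\to0$ and costs at most $\ell_k/R$. It suffices to show that $R\le\kappa\epsilon^2/(2(1-\epsilon))$. Rescale each test so that $b_k-a_k=\ell_k$.

**Step 1: a limiting score.** By Lemma 2, there is $p_0\in(0,1)$ such that every $x\in F$ has mass at least $p_0$ under some member of each class. If $g_k(x)>0$, then $\lceil b_k/g_k(x)\rceil$ initial occurrences of $x$ cause a false alarm. Therefore $p_0^{\,b_k/g_k(x)+1}\le\alpha_k$. Together with the symmetric argument, this gives, for $C=2\log(1/p_0)$ and large $k$,
$$Ca_k/\ell_k\le g_k\le Cb_k/\ell_k\quad\text{on }F.$$
In particular, data in $F$ cannot stop the test before time $\ell_k/C$.

Pass to a subsequence on which $g_k\to g$ on $F$, $b_k/\ell_k\to\sigma_0$ and $-a_k/\ell_k\to\sigma_1$. Then $\sigma_0+\sigma_1=1$ and $-C\sigma_1\le g\le C\sigma_0$. For every law $W$ on $F$ and every $s>0$, Kolmogorov's inequality gives
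$$\ell_k^{-1}\max_{n\le s\ell_k}|S_n-n\mathrm E_Wg|\to0\quad\text{in }W\text{-probability}.\tag{11}$$

**Step 2: constraints on the limit.** We claim that if $\sigma_0>0$, then all $P\in\mathcal P_0$ and $Q\in\mathcal P_1$ supported on $F$ satisfy
$$\mathrm E_Pe^{g/\sigma_0}\le1,\qquad \mathrm E_Qg\ge R\sigma_0 .\tag{12}$$

Suppose $Z=\mathrm E_Pe^{g/\sigma_0}>1$, and let $dW=Z^{-1}e^{g/\sigma_0}dP$. Then $\mathrm E_Wg>\sigma_0D(W\|P)\ge0$, where $D$ denotes Kullback–Leibler divergence. Choose $s$ and $s'$ with
$$s\,\mathrm E_Wg>\sigma_0,\qquad sD(W\|P)<s'<1,$$
and put $n_k=\lfloor s\ell_k\rfloor$.

By (11), with $W$-probability tending to one, $S_n>0$ for $\ell_k/C\le n\le n_k$ and $S_{n_k}\ge b_k$. On this event the test declares $\mathrm H_1$ by time $n_k$. Also, with probability tending to one, $\sum_{i\le n_k}\log\frac{dW}{dP}(X_i)\le s'\ell_k$. Changing measure gives $e^{-\ell_k}\ge\frac12e^{-s'\ell_k}$ for large $k$, which is impossible.

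Next suppose $\mathrm E_Qg<R\sigma_0$. Choose $s>1/R$ with $s\,\mathrm E_Qg<\sigma_0$. By (11), the $Q$-probability of declaring $\mathrm H_1$ by time $s\ell_k$ tends to zero. The probability of declaring $\mathrm H_0$ is at most $\alpha_k$. Hence $\mathrm E_QN\ge(1-o(1))s\ell_k$, contradicting the cost bound. This proves (12).

Symmetrically, if $\sigma_1>0$, then
$$\mathrm E_Qe^{-g/\sigma_1}\le1,\qquad -\mathrm E_Pg\ge R\sigma_1 .\tag{13}$$

Both $\sigma_0$ and $\sigma_1$ are positive. Indeed, if $\sigma_1=0$, then $\sigma_0=1$ and $g\ge0$. Applying (12) to $P^1$ and $P^2$ forces $g=0$ on the support of $Q^1$, contradicting $\mathrm E_{Q^1}g\ge R$. The reflected laws exclude $\sigma_0=0$.

**Step 3: symmetrization.** Define the odd function
$$h(x)=g(x)-g(-x)=\sigma_0\frac{g(x)}{\sigma_0}+\sigma_1\frac{-g(-x)}{\sigma_1}.$$
Reflection exchanges the two classes on the line. Convexity of the exponential, (12) and (13) give
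$$\mathrm E_{P^1}e^h\le1,\qquad \mathrm E_{P^2}e^h\le1,\qquad \mathrm E_{Q^1}h\ge R .$$

**Step 4: evaluation.** The first inequality implies
$$0\le h(1)\le\log\frac{1+\epsilon/2}{1-\epsilon/2}\le\frac{\epsilon}{1-\epsilon}.$$
The second then gives
$$\rho\,(e^{h(x_*)}-1)\le\gamma_+(1-e^{-h(1)})\le\frac{\gamma_+\epsilon}{1-\epsilon}=\rho\Big(y_*+\frac{y_*^2}{2}\Big).$$
Thus $h(x_*)\le\log q(y_*)$. Finally, the third gives
$$R\le\rho h(x_*)+\gamma_-h(1)\le\frac{\epsilon^2}{1-\epsilon}\Big(\frac{\log q(y_*)}{y_*^2}+\frac12-\frac1{y_*}\Big)=\frac{\kappa\epsilon^2}{2(1-\epsilon)} .\qquad∎$$

## Appendix D: Proof of Theorem 4

Let $z=(1,x)$ and $\hat\delta=(0,\delta)$, viewed as column vectors. Let $\mathrm E_c$ denote the expectation of a quadratic polynomial computed from $(\mu_c,\Sigma_c)$. Put $M_c=\mathrm E_czz^{\mathsf T}$ and $M_t=(1-t)M_0+tM_1$.

The Schur complement of the top-left entry of $M_t$ is $\Sigma_t+t(1-t)\delta\delta^{\mathsf T}$. The Sherman–Morrison formula therefore gives $\hat\delta^{\mathsf T}M_t^{-1}\hat\delta=\chi(t)$. We also use Taylor's formula
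$$r\log r-r+1=\int_0^1(1-t)\frac{(r-1)^2}{1-t+tr}\,dt,\qquad r>0.\tag{14}$$

**Upper bound.** Following [15], set $h_t(x)=\hat\delta^{\mathsf T}M_t^{-1}z$ and
$$V=\int_0^1(1-t)(2h_t-th_t^2)\,dt,\qquad U=\int_0^1(1-t)\big(2h_t+(1-t)h_t^2\big)\,dt .$$
Insert
$$\frac{(r-1)^2}{1-t+tr}\ge2h_t(r-1)-h_t^2(1-t+tr)$$
into (14). This gives $r\log r-r+1\ge rV-U$. Taking $r=e^V$ yields $e^V\le1+U$.

Both $\mathrm E_1h_t-\mathrm E_0h_t$ and $(1-t)\mathrm E_0h_t^2+t\mathrm E_1h_t^2$ equal $\chi(t)$. Hence $\mathrm E_1V-\mathrm E_0U=D_{10}$.

The quadratic $U$ is convex and the quadratic $V$ is concave. Thus $g_1=V-\mathrm E_0U$ satisfies, for all $P\in\mathcal P_0$ and $Q\in\mathcal P_1$,
$$\mathrm E_Pe^{g_1}\le(1+\mathrm E_0U)e^{-\mathrm E_0U}\le1,\qquad \mathrm E_Qg_1\ge D_{10}.$$
It is also bounded above. Otherwise the concave quadratic $V$ would grow linearly along a ray, contradicting $V\le\log(1+U)$.

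Exchange the classes to obtain $g_0$. Stop when either running sum reaches $\ell$, and declare the corresponding hypothesis, breaking ties arbitrarily. By Lemma 1, this test has level $\alpha$. Its expected time is at most $\ell/D_{10}+O(1)$ on $\mathcal P_1$, and at most $\ell/D_{01}+O(1)$ on $\mathcal P_0$.

**Lower bound.** Simultaneous diagonalization gives a basis $u_j=(s_j,\xi_j)$ of $\mathbb R\times\mathbb R^d$ and numbers $r_j>0$ such that
$$M_0=\sum_ju_ju_j^{\mathsf T},\qquad M_1=\sum_jr_ju_ju_j^{\mathsf T}.$$
Define
$$P=\sum_{s_j\ne0}s_j^2\,[\xi_j/s_j],\qquad Q=\sum_{s_j\ne0}r_js_j^2\,[\xi_j/s_j].$$
The atoms are distinct, because the $u_j$ are linearly independent. The first columns of $M_0$ and $M_1$ show that these are probability laws with means $\mu_0$ and $\mu_1$. Omitting the terms with $s_j=0$ only decreases second moments, so $P\in\mathcal P_0$ and $Q\in\mathcal P_1$.

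Since $\hat\delta=\sum_j(r_j-1)s_ju_j$, we have
$$\chi(t)=\sum_j\frac{s_j^2(r_j-1)^2}{1-t+tr_j}.$$
By (14), $D(Q\|P)=D_{10}$. Symmetrically, $D(P\|Q)=D_{01}$.

Wald's inequality [1] states that any terminating test between $P$ and $Q$ with both errors at most $\alpha<1/2$ satisfies
$$\mathrm E_QN\cdot D(Q\|P)\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}=\ell-o(1),$$
and likewise with $P$ and $Q$ exchanged. This matches the upper bound. ∎

## Appendix E: Proof of Theorem 5

For the lower bound, fix $K$ in the mirrored example. Combine Theorems 2 and 4 with (8), and let $\epsilon\to0$.

The upper bound needs a Wald test that exploits strongly unequal variances.

**Lemma 4.** For every $\beta>0$ there is $K_0>1$ with the following property. Let $\epsilon>0$, and let $Y_0,Y_1$ be functions of $X$. Suppose that, for each $c$ and under every law in $\mathcal P_c$:

- $Y_c$ has mean $\epsilon$ and variance at most $1$;
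- $Y_{1-c}$ has mean $0$ and variance at most $1/K_0$.

Then
$$\limsup_{\alpha\to0}\frac{\mathrm C_{\rm W}(\alpha)}{\ell}\le\frac{(1+8\beta)^2(1+\epsilon^2)}{4\epsilon^2}.$$

*Proof.* Let
$$\phi(y)=\max\big\{-\log\big(1-y+(\tfrac14+\beta)y^2\big),\ y-\beta y^2,\ -1\big\}.$$
This function is bounded and equals $y+O(y^2)$ near zero. Hence, for some $C=C(\beta)$ and all $y$,
$$|\phi(y)-y|\le Cy^2,\qquad e^{\phi(y)}-1\le y+Cy^2,\qquad |e^{\pm\phi(y)}-1|\le C|y|.$$
Choose $K_0>1$ with $C/K_0+C^2/\sqrt{K_0}\le\beta$. Put
$$\theta=\frac{\epsilon}{(\frac14+2\beta)(1+\epsilon^2)},\qquad s=\theta^2(1+\epsilon^2),\qquad g=\phi(\theta Y_1)-\phi(\theta Y_0).$$
Then $\theta\epsilon=(\frac14+2\beta)s$. Under $Q\in\mathcal P_1$, we have $\mathrm E(\theta Y_1)^2\le s$ and $\mathrm E(\theta Y_0)^2\le s/K_0$.

Apply $AB=A+(B-1)+(A-1)(B-1)$ with $A=e^{-\phi(\theta Y_1)}$ and $B=e^{\phi(\theta Y_0)}$. By Cauchy–Schwarz,
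$$\mathrm E_Qe^{-g}\le1-\theta\epsilon+(\tfrac14+\beta)s+\frac{Cs}{K_0}+\frac{C^2s}{\sqrt{K_0}}\le1 .$$
Moreover,
$$\mathrm E_Qg\ge\theta\epsilon-\beta s-\frac{Cs}{K_0}\ge\frac s4=\frac{4\epsilon^2}{(1+8\beta)^2(1+\epsilon^2)}.$$
The bounds under $\mathcal P_0$ are symmetric, and Lemma 1 applies to $\pm g$. ∎

**Lemma 5.** For all moments, $\limsup_{\alpha\to0}\mathrm C_{\rm W}(\alpha)/\ell\le13/\log(1+\Lambda)$.

*Proof.* For $\Lambda\le16$, use (5) and $\kappa>4/5$.

For $\Lambda>16$, let $g=\log(\Lambda/4)$ where $f_*>0$, and $g=-\log(\Lambda/4)$ elsewhere. By (10) and Cantelli's inequality, $g$ has the wrong sign with probability at most $4/(4+\Lambda)<1/5$ under either class. Therefore $\mathrm E_Pe^g\le1$ on $\mathcal P_0$ and $\mathrm E_Qe^{-g}\le1$ on $\mathcal P_1$. Both drifts are at least $\frac35\log(\Lambda/4)\ge\frac15\log(1+\Lambda)$. Apply Lemma 1. ∎

We now prove the upper bound. Fix $\beta>0$ and the corresponding $K_0$. Choose coordinates in which $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(\lambda_i)$, with $1/K\le\lambda_i\le K$. Define
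$$A_1=\sum_{\lambda_i\ge K_0}\frac{\delta_i^2}{\lambda_i},\qquad A_0=\sum_{\lambda_i\le1/K_0}\delta_i^2,\qquad B=\sum_{\lambda_i<K_0}\delta_i^2,\qquad \epsilon=\sqrt{\min(A_0,A_1)} .$$
If $\epsilon>0$, Lemma 4 applies to
$$Y_1=\frac{\epsilon}{A_1}\sum_{\lambda_i\ge K_0}\frac{\delta_i}{\lambda_i}(X-\mu_0)_i,\qquad Y_0=-\frac{\epsilon}{A_0}\sum_{\lambda_i\le1/K_0}\delta_i(X-\mu_1)_i .$$

Next we bound the divergences. For $0\le t<1$,
$$A_1+\frac B{K_0}\le J(t)=\sum_i\frac{\delta_i^2}{1-t+t\lambda_i}\le\frac{A_1}{t+(1-t)/K}+\frac{B}{1-t}.$$
In particular, $A_1\le\Lambda$ and $B\le K_0\Lambda$. The map $x\mapsto x/(1+t(1-t)x)$ is increasing and subadditive on $[0,\infty)$. Hence
$$(1-t)\chi(t)\le\frac{A_1}{1/K+t(1+A_1)}+\frac{B}{1+tB}.$$
Integrating gives
$$\begin{aligned}
D_{10}&\le\frac{A_1}{1+A_1}\log\big(1+K(1+A_1)\big)+\log(1+B)\\
&\le\frac{A_1}{1+A_1}\log(2K)+(1+K_0)\log(1+\Lambda).
\end{aligned}$$
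Exchanging the classes gives the last bound for $D_{01}$, with $A_0$ in place of $A_1$. Therefore
$$\min(D_{01},D_{10})\le\frac{\epsilon^2}{1+\epsilon^2}\log(2K)+(1+K_0)\log(1+\Lambda).$$

Multiply this by $\limsup\mathrm C_{\rm W}/\ell$. Use Lemma 4 on the first term, which vanishes if $\epsilon=0$, and Lemma 5 on the second. By Theorem 4,
$$\Pi_{\rm W}(K)\le\frac{(1+8\beta)^2}{4}\log(2K)+13\big(1+K_0(\beta)\big).$$
Divide by $\log K$, let $K\to\infty$, and then let $\beta\to0$. ∎
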